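\documentclass{article}
\usepackage{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{float}
\usepackage{times}
\usepackage{fullpage}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\floatstyle{ruled}
\newfloat{algorithm}{t}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tp}{\mathsf{T}}

\begin{document}

\title{Universality and Hardness of Rational Identification in Linear Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear structural equation models with correlated errors describe causal systems that are subject to unobserved confounding. A direct effect is rationally identifiable if it is a rational function of the covariance matrix. This is the property certified by instrumental variables, the half-trek criterion and their extensions. For general graphs the known polynomial time criteria are only sufficient, and the existence of a complete one has been an open problem. We show that every polynomial map given by branching programs can be embedded efficiently in an acyclic model of depth two and in-degree five. Deciding rational identifiability is therefore polynomial time equivalent to membership in subfields of rational function fields. In particular, a polynomial time test would solve graph isomorphism and complex tensor isomorphism in polynomial time. Under the generalized Riemann hypothesis the problem lies in coAM. We also construct identifiable models of depth one and in-degree two in which every formula for every direct effect has exponential degree. If unbalanced products of two primes are hard to factor, these formulas do not have arithmetic circuits of polynomial size, so no polynomial time algorithm can return one for every identifiable effect.
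\end{abstract}

\section{Introduction}\label{intro}

Structural equation models express each variable of a system as a function of its direct causes and an error term. Their structure is recorded in a mixed graph, where directed edges stand for direct effects and bidirected edges allow two errors to be correlated. Linear models of this kind go back to \citet{wright1921}, and are used throughout econometrics, the social sciences and causal inference \citep{bollen1989,pearl2009}. When the errors are uncorrelated, each effect is a regression coefficient. Confounding destroys this interpretation, and before estimating an effect one has to decide whether it can be recovered from the covariance matrix at all. The usual way to establish this is to exhibit a rational function of the covariances that equals the effect. Such a function is called an \emph{estimand}, and an effect that has one is \emph{rationally identifiable}.

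Many graphical conditions guarantee the existence of an estimand. Examples include the instrumental sets of \citet{brito2002}, the half-trek criterion of \citet{foygel2012}, and the cutset methods of \citet{kumor2019,kumor2020}. None of them is necessary. \citet{garcia2010} gave a complete procedure based on Gr\"obner bases, which is practical only for small graphs. \citet{hollering2026} recently obtained an algorithm that finds all identifying formulas up to a prescribed degree in quasi-polynomial time. When the directed edges form a tree, \citet{gupta2024} solved the identification problem in randomized polynomial time, and \citet{zander2027} gave a complete graphical criterion and a deterministic algorithm. Whether an efficient complete method exists for general graphs has remained open; see \citet{drton2018} for a survey of the problem.

The known hardness results concern other questions. \citet{kumor2019} proved NP-hardness for particular sufficient criteria. \citet{dorfler2024} showed that generic identifiability, which asks for almost sure uniqueness of the real parameters, can be decided in polynomial space. They also proved that uniqueness at a \emph{given} covariance matrix is hard for the universal theory of the reals. In that problem a reduction may choose the covariances. In the problem considered here the input is a graph alone and all parameters are independent indeterminates, so every exact relation that a reduction needs must be forced by the pattern of edges.

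We show that acyclic mixed graphs can nevertheless reproduce the identifiability properties of an arbitrary polynomial map. This determines the complexity of rational identifiability up to polynomial time reductions: it is the general subfield membership problem of computer algebra \citep{muller1999}, with the polynomials given by branching programs. It follows that testing an edge is at least as hard as graph isomorphism and tensor isomorphism, and that computing the degree of identifiability is \#P-hard. In the other direction, a theorem of \citet{koiran1996} places the decision problem in coAM under the generalized Riemann hypothesis. We then consider algorithms that must return an estimand. With two parents per node, the estimands of an identifiable model can all have exponential degree, and under a factoring assumption they cannot be written as circuits of polynomial size. Thus, under the stated assumptions, neither the decision problem nor the constructive problem has a polynomial time solution.

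\section{Representation of Linear Structural Equation Models}\label{model}

Let $G=(V,D,B)$ be a mixed graph with directed edges $D$ and bidirected edges $B$. We assume throughout that $D$ has no directed cycle. The \emph{in-degree} of $G$ is the largest number of parents of a node, and its \emph{depth} is the largest number of edges on a directed path. Neither quantity restricts $B$. The model associated with $G$ is $X=\Lambda^{\tp}X+\varepsilon$, where $\Lambda=(\lambda_{ij})$ is supported on $D$, and $\varepsilon$ has a positive definite covariance matrix $\Omega=(\omega_{ij})$ supported on $B$ and the diagonal. The covariance matrix of $X$ is
\begin{equation}\label{eqSigma}
 \Sigma=(\sigma_{ij})=(I-\Lambda)^{-\tp}\,\Omega\,(I-\Lambda)^{-1}.
\end{equation}
Since $\Lambda$ is nilpotent, the entries of $\Sigma$ are polynomials in the parameters. For instance, in the graph with edges $1\to2\to3$ and $2\leftrightarrow3$, the effect $\lambda_{23}$ has the estimand $\sigma_{13}/\sigma_{12}$.

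\subsection{The Field of Identifiable Functions}\label{fields}

The admissible parameters form a nonempty open set, so we may treat the unconstrained entries of $\Lambda$ and $\Omega$ as indeterminates.

\begin{definition}\label{defId}
Let $L_G=\Q(\Lambda,\Omega)$ and $K_G=\Q(\Sigma)\subseteq L_G$. An edge $e\in D$ is \emph{rationally identifiable} if $\lambda_e\in K_G$, that is, if there are polynomials $P$ and $Q$ with
\begin{equation}\label{eqEstimand}
 Q(\Sigma)\,\lambda_e=P(\Sigma),\qquad Q(\Sigma)\neq0\ \text{ in } L_G .
\end{equation}
The graph is rationally identifiable if all its directed edges are, which by (\ref{eqSigma}) means that $K_G=L_G$. The \emph{degree of identifiability} is $[L_G:K_G]$.
\end{definition}

Condition (\ref{eqEstimand}) is a homogeneous linear system over $\Q$ in the coefficients of $P$ and $Q$, together with a nonvanishing condition. Allowing real coefficients therefore gives the same notion. A finite degree of identifiability is the number of complex parameter values that produce a generic covariance matrix of the model.

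Our reductions introduce many additional parameters. The next definition describes when this is harmless.

\begin{definition}\label{defFree}
Let $K\subseteq L$ be fields. A pair $(L',K')$ is a \emph{free extension} of $(L,K)$ if $L'=L(\zeta)$ and $K'=K(\zeta)$ for a finite list $\zeta$ that is algebraically independent over $L$.
\end{definition}

\begin{lemma}\label{lmFree}
Let $(L',K')$ be a free extension of $(L,K)$.
\begin{enumerate}
\item[(i)] $K'\cap L=K$ and $[L':K']=[L:K]$.
\item[(ii)] A free extension of $(L',K')$ is a free extension of $(L,K)$. For $h\in L$, the pair $(L',K'(h))$ is a free extension of $(L,K(h))$.
\item[(iii)] If $w$ is a new indeterminate, $a,b\in L$ and $a\ne0$, then $(L(w),K(aw+b))$ is a free extension of $(L,K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Elements of $L$ that are linearly independent over $K$ remain so over $K(\zeta)$: clear the denominators in a linear relation and compare coefficients of monomials in $\zeta$. Applied to $1$ and an element of $L\setminus K$, this gives $K'\cap L=K$. It also gives $[L':K']\ge[L:K]$, with equality because a finite basis of $L$ over $K$ spans $L(\zeta)$ over $K(\zeta)$. Part (ii) is immediate, and (iii) follows by taking $\zeta=aw+b$.
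\end{proof}

\section{Embedding Polynomial Maps in Mixed Graphs}\label{embed}

\subsection{Problem Formulation}\label{formulation}

A \emph{branching program} is a directed acyclic graph with a start and an end vertex, whose edges are labelled by affine functions with integer coefficients. It computes the sum, over all paths from start to end, of the product of the labels. Explicitly listed polynomials with exponents in unary, as well as arithmetic formulas, can be converted to branching programs in polynomial time \citep{valiant1979a}.

\begin{theorem}[Universality]\label{ThmUniv}
There is a polynomial time algorithm that, given branching programs for polynomials $f=(f_1,\ldots,f_m)$ in $n$ variables, returns an acyclic mixed graph $G$ and directed edges $e_1,\ldots,e_n$ with the following properties.
\begin{enumerate}
\item[(i)] $G$ has depth at most two and in-degree at most five.
\item[(ii)] There are algebraically independent $\xi_1,\ldots,\xi_n\in L_G$ such that $(L_G,K_G)$ is a free extension of $\big(\Q(\xi),\Q(f(\xi))\big)$.
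\item[(iii)] For each $i$, $\lambda_{e_i}=a_i\xi_i+b_i$ for some $a_i,b_i\in K_G$ with $a_i\neq0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

All graphs in this paper are built from the following data, which we call a \emph{design}. There are $r$ \emph{regressors}, numbered $1,\ldots,r$, and a finite set of \emph{responses}. Each response $i$ has two disjoint sets of regressors, $F_i$ and $H_i$, and $S_i=F_i\cup H_i$ is its \emph{support}. A response is either \emph{primary} or \emph{secondary}. Each secondary response $v$ has a designated primary response $p(v)$, with $F_v\cap S_{p(v)}=\emptyset$. Finally, $\cE$ is a set of unordered pairs of distinct responses, each pair containing at least one primary response. The graph of the design has the following edges.
\begin{enumerate}
\item[(a)] A primary response $i$ has parent set $H_i$. A secondary response $v$ has parent set $H_v\cup S_{p(v)}\cup\{p(v)\}$. Regressors have no parents.
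\item[(b)] A response $i$ has a bidirected edge to each regressor in $S_i$. Two responses are joined by a bidirected edge unless they form a pair in $\cE$. There are no other bidirected edges.
\end{enumerate}

For a regressor $k$ and a response $i$, write $s_k=\omega_{kk}$ and $u_{ik}=\omega_{ik}$, so that $u_{ik}=0$ for $k\notin S_i$. With uncorrelated errors, regression on earlier variables separates an ordered model into one problem per node \citep{shojaie2010}. We apply the same regression to the first block of the ordering, and keep track of what the correlated errors leave in the residuals. Let $c_{ik}$ be the coefficient of $X_k$ in the regression of $X_i$ on all regressors, and let $N_{ij}$ be the covariance of the residuals of responses $i$ and $j$. The regressors are uncorrelated, and
\begin{equation}\label{eqRegress}
 \sigma_{kk}=s_k,\qquad \sigma_{ik}=c_{ik}s_k,\qquad
 \sigma_{ij}=N_{ij}+\sum_k c_{ik}c_{jk}s_k .
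\end{equation}

\begin{lemma}\label{lmRegress}
For the graph $G$ of a design, $L_G$ is generated by the following algebraically independent elements:
\begin{itemize}
\item the \emph{known} generators $s_k$, $\ u_{ik}$ for $k\in F_i$, $\ c_{ik}$ for $k\to i$, and $N_{ij}$ for $\{i,j\}\notin\cE$, including $i=j$;
\item the \emph{hidden} generators $u_{ik}$ for $k\in H_i$, and $\lambda_{p(v)v}$ for secondary $v$.
\end{itemize}
The field $K_G$ is generated by the known generators together with
\begin{equation}\label{eqN}
 N_{ij}=-\sum_k \frac{u_{ik}u_{jk}}{s_k}+\lambda_{p(i)i}\,N_{p(i)j},
 \qquad \{i,j\}\in\cE,\ j\text{ primary},
\end{equation}
where the last term is absent if $i$ is primary. If $k$ is not a parent of $i$, then $c_{ik}=u_{ik}/s_k$. If $i$ is primary and $k\in H_i$, then $\lambda_{ki}=c_{ik}-u_{ik}/s_k$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
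For primary responses, (\ref{eqN}) says that selected inner products of partly hidden vectors are observed, as in low rank matrix completion \citep{singer2010}. A secondary response allows an observed quantity $N_{p(i)j}$ to reappear as the coefficient of a hidden one. This second mechanism is what lets us pass from quadratic maps to arbitrary ones.
\end{remark}

\subsection{Construction Algorithm}\label{construction}

The known entries $u_{ik}$ are independent indeterminates, whereas arithmetic requires exact coefficients. We obtain these by rescaling every variable against a common reference. Call a design \emph{normal} if $r=10$, one primary response $o$ has $F_o=\{1,\ldots,10\}$, and every other response $i$ has $F_i=\{m(i)\}$ for a single regressor $m(i)$, its \emph{mark}.

Let $\gamma_1=1$ and let $\gamma_2,\ldots,\gamma_{10}$ be indeterminates. Give each response $i$ a vector $U_i$, where $U_{ik}=\gamma_k$ for $k\in F_i$, $U_{ik}=0$ for $k\notin S_i$, and the entries with $k\in H_i$ are distinct indeterminates, called the \emph{variables} of $i$. Give each secondary response $v$ a further indeterminate $\theta_v$. For $\{i,j\}\notin\cE$, including $i=j$, let $R_{ij}=R_{ji}$ be an indeterminate. For the remaining pairs define the \emph{observations}
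\begin{equation}\label{eqR}
 R_{ij}=\sum_k\frac{U_{ik}U_{jk}}{\gamma_k}+\theta_iR_{p(i)j},
 \qquad \{i,j\}\in\cE,\ j\text{ primary},
\end{equation}
again omitting the last term if $i$ is primary. The \emph{pair of the design} is $(L,K)$, where $L$ is generated over $\Q$ by all these indeterminates, and $K$ by the $\gamma_k$ and all the $R_{ij}$.

\begin{lemma}\label{lmNormal}
Let $G$ be the graph of a normal design. The field $L$ embeds in $L_G$ in such a way that $(L_G,K_G)$ is a free extension of $(L,K)$. For primary $i$ and $k\in H_i$, we have $\lambda_{ki}=aU_{ik}+b$ with $a,b\in K_G$ and $a\ne0$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

We write $[\,l\mid k:x,\ k':y\,]$ for a response with mark $l$, variables $x$ and $y$ in coordinates $k$ and $k'$, and zeros elsewhere. By (\ref{eqR}), pairing $[\,l\mid k:x\,]$ with $[\,k\mid l:y\,]$ produces the observation $x+y$, and pairing a primary response with $o$ produces the sum of its entries. These two operations yield exact sums. Pairing $[\,2\mid1:a\,]$ with $[\,3\mid 1:b,\ 2:c\,]$ produces $ab+c$.

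Simulating arithmetic by small configurations is the idea behind classical universality theorems \citep{mnev1988}. The obstacle here is that two variables can never be made equal. At best their difference is observable, and so a product of copies differs from the intended product by linear terms with observable coefficients. We cancel these terms with secondary responses. Algorithm~\ref{alg} lists the steps, and the Appendix specifies each of them.

\begin{algorithm}
\caption{Embedding a Polynomial Map in a Mixed Graph}\label{alg}
\begin{enumerate}
\item Replace $f$ by polynomials of degree at most three (Lemma~\ref{lmCubic}).
\item Start a normal design with $o$ and the responses $[\,2\mid1:\xi_i\,]$.
\item Add primary responses until every monomial of $f$ is an affine function of the variables, with coefficients that are polynomials in the observations and the $\gamma_k$ (Lemmas~\ref{lmSum} and~\ref{lmProd}).
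\item For each $f_j$, create a variable that differs from $f_j$ by an element of $K$ (Lemma~\ref{lmMult}). Make these variables observable.
\item Return the graph of the design.
\end{enumerate}
\end{algorithm}

\subsection{Analysis of Computational Complexity}\label{complexity}

Let \textsc{edge-id} and \textsc{graph-id} be the problems of deciding whether a given edge, or a given acyclic mixed graph, is rationally identifiable. We compare them with two problems whose input polynomials are given by branching programs. \textsc{Membership} asks whether $g\in\Q(f_1,\ldots,f_m)$. \textsc{Birationality} asks whether $\Q(f_1,\ldots,f_m)$ contains every variable, that is, whether $f$ is birational onto its image.

\begin{theorem}[Equivalence with Subfield Membership]\label{ThmEquiv}
Under polynomial time many-one reductions, \textsc{edge-id} is equivalent to \textsc{membership}, and \textsc{graph-id} is equivalent to \textsc{birationality}. Both statements remain true for graphs of depth at most two and in-degree at most five.
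\end{theorem}
\begin{proof}
Given $f$ and $g$, adjoin a variable $\xi_0$ and the generator $\xi_0-g$. This is a free extension, so $\xi_0$ belongs to the new subfield exactly when $g\in\Q(f)$. Theorem~\ref{ThmUniv} and Lemma~\ref{lmFree}(i) now reduce \textsc{membership} to \textsc{edge-id}. Applied to $f$ itself, they reduce \textsc{birationality} to \textsc{graph-id}.

Conversely, take a copy of $(V,D)$ with its edges reversed, followed by an unchanged copy, and label the edges of both by their coefficients. Join $a$ in the first copy to $b$ in the second by an edge labelled $\omega_{ab}$. By (\ref{eqSigma}), the paths from $i$ in the first copy to $j$ in the second sum to $\sigma_{ij}$. The generators of $K_G$ thus have branching programs of polynomial size.
\end{proof}

A complete efficient criterion for mixed graphs would therefore decide rational identifiability for every model whose observable quantities have small branching programs. It would also solve problems that have no apparent connection with statistics. Recall that tensors $T_1,T_2\in\Z^{n\times n\times n}$ are \emph{isomorphic over $\C$} if $T_2=(A_1\otimes A_2\otimes A_3)T_1$ for invertible complex matrices $A_1,A_2,A_3$.

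\begin{theorem}[Hardness]\label{ThmHard}
The following hold for acyclic mixed graphs of depth at most two and in-degree at most five.
\begin{enumerate}
\item[(i)] Deciding whether two polynomial maps, given by branching programs, have complex images with the same Zariski closure reduces in polynomial time to the complement of \textsc{edge-id}. So do tensor isomorphism over $\C$ and graph isomorphism.
\item[(ii)] Deciding whether an undirected graph has no nontrivial automorphism reduces in polynomial time to \textsc{graph-id}.
\item[(iii)] Computing the degree of identifiability is \#P-hard, even when it is known to be finite.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Graph isomorphism has a quasi-polynomial algorithm \citep{babai2016}. We know of no comparable algorithm for tensor isomorphism, which is complete for a large class of equivalence problems for algebras and polynomials \citep{grochow2023}. Our upper bound follows from Koiran's theorem on the solvability of polynomial systems, combined with a random specialization of the kind used in \citet{koiran1997}.

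\begin{theorem}[Upper Bound]\label{ThmUpper}
Under the generalized Riemann hypothesis, \textsc{edge-id} and \textsc{graph-id} belong to \textup{coAM}.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Under this hypothesis both problems lie in the second level of the polynomial hierarchy. By \citet{boppana1987}, neither is then NP-hard under many-one reductions unless the hierarchy collapses. The theorem does not exclude NP-hardness of their complements.

\section{Size of Identifying Formulas}\label{size}

\subsection{Preliminaries}

An identification algorithm is normally expected to return an estimand. Since it may reuse coefficients that it has already identified, the natural form of its output is an \emph{arithmetic circuit}. This is a sequence of additions, subtractions, multiplications and divisions, starting from the constant $1$ and the entries of $\Sigma$, in which no divisor vanishes identically on the model. Its size is the number of operations. Rational constants of polynomial bit length, and solutions of generically nonsingular linear systems of polynomial size, have circuits of polynomial size. This form of output therefore covers the graphical criteria cited in Section~\ref{intro} for general graphs.

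\subsection{Assumptions}

The degree bound below is unconditional. The bound on circuit size needs either one of the following assumptions.
\begin{enumerate}
\item[(A-1)] There is no constant $c$ such that, for every $k\ge2$, some nonzero multiple of $k!$ can be computed from $1$ with $O\{(\log k)^c\}$ additions, subtractions and multiplications.
\item[(A-2)] For every integer $c\ge1$, no family of Boolean circuits of polynomial size factors the product of a random $t$-bit prime and an independent random $t^c$-bit prime with probability at least $1/2$ for all large $t$.
\end{enumerate}
Assumption (A-1) is the hypothesis of \citet{shub1995} that factorials are ultimately hard to compute. Assumption (A-2) concerns unbalanced moduli, which were proposed for cryptographic use by \citet{shamir1995}. It implies (A-1) by a standard argument in the spirit of \citet{lipton1994}, which we include in the Appendix.

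\subsection{Lower Bounds for Estimands}

For $n\ge4$, let $G_n$ be the graph of the design with three regressors and the following primary responses:
\[
\begin{array}{llll}
 a_i: & H=\{1,2\}, & F=\{3\}, & 1\le i\le n,\\
 a_i',\ a_i'': & H=\{1\}, & F=\emptyset, & 1\le i\le n,\\
 b_j: & H=\{3\}, & F=\{1,2\}, & 2\le j\le n,\\
 b_1,\ b_{n+1}: & H=\emptyset, & F=\{1,2\}. &
\end{array}
\]
For each $i$, the set $\cE$ contains the three pairs within $\{a_i,a_i',a_i''\}$ and the pairs $\{a_i,b_i\}$ and $\{a_i,b_{i+1}\}$. The graph has $4n+4$ nodes, depth one and in-degree two. Each triple determines a hidden quantity up to sign, as in a one-factor model with three indicators. The path through the $b_j$ then reveals a single sum of these quantities, which determines all $n$ signs.

\begin{theorem}[Identifiable Models without Small Estimands]\label{ThmSize}
The graph $G_n$ is rationally identifiable, and the following hold for every directed edge $e$.
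\begin{enumerate}
\item[(i)] All real polynomials $P,Q$ satisfying (\ref{eqEstimand}) have $\deg Q\ge2^{n-3}$.
\item[(ii)] If $\lambda_e$ has an arithmetic circuit of size $S$, then for every $k\le2^{(n-4)/2}$ some nonzero multiple of $k!$ can be computed from $1$ with $O\{n^2(S+n^2)\}$ additions, subtractions and multiplications.
\end{enumerate}
Consequently, under (A-1) or (A-2), no polynomial in $n$ bounds the circuit size of these effects, and no polynomial time algorithm returns an arithmetic circuit for every rationally identifiable edge.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Part (i) shows, without any assumption, that an estimand written as an ordinary expression, with no reuse of subexpressions, needs at least $2^{n-3}$ occurrences of covariances. The same bound applies to the order of the denominator in a ratio of determinants whose entries are affine in $\Sigma$. The efficient construction of formulas for trees \citep{gupta2024} thus has no counterpart for rational estimands with two parents per node, under either assumption. The theorem concerns rational formulas, and makes no claim about numerical procedures that round or compare their inputs.

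\section{Conclusion}\label{conclusion}

We showed that rational identification in acyclic linear structural equation models is as general as rational identification for arbitrary polynomial parametrizations with small branching programs. The graphical structure gives no computational advantage, even at depth two and bounded in-degree. A complete polynomial time test would solve tensor isomorphism over $\C$. A complete polynomial time method for producing estimands would yield small circuits for factoring unbalanced moduli.

We have not determined whether rational non-identifiability is NP-hard. By Theorem~\ref{ThmEquiv}, this is now the same question as for subfield non-membership. It would also be of interest to find the smallest depth and in-degree at which the decision problem is universal.

\section*{Appendix: Technical Proofs}
\setcounter{theorem}{0}
\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
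\renewcommand{\theequation}{A.\arabic{equation}}

We use repeatedly that $d$ elements that generate a field of transcendence degree $d$ over $\Q$ are algebraically independent.

\begin{proof}[Proof of Lemma \ref{lmRegress}]
For a response $i$, put $\eta_i=\varepsilon_i-\sum_k(u_{ik}/s_k)X_k$. Since $X_k=\varepsilon_k$ for each regressor, $\eta_i$ is uncorrelated with the regressors, and
\begin{equation}\label{eqEta}
 \cov(\eta_i,\eta_j)=\omega_{ij}-\sum_k u_{ik}u_{jk}/s_k .
\end{equation}
A primary response $i$ has residual $\eta_i$ and regression coefficients $c_{ik}=\lambda_{ki}+u_{ik}/s_k$. A secondary response $v$, with $p=p(v)$, has residual $\eta_v+\lambda_{pv}\eta_p$ and coefficients
\[
 c_{vk}=\lambda_{kv}+u_{vk}/s_k+\lambda_{pv}c_{pk}.
\]
If $k$ is not a parent of $v$, then $k\notin S_p$ and $c_{pk}=0$. Hence $c_{ik}=u_{ik}/s_k$ whenever $k$ is not a parent of the response $i$, and in that case either $k\in F_i$ or $u_{ik}=0$. Since $\omega_{ij}=0$ for pairs in $\cE$, equation (\ref{eqEta}) gives (\ref{eqN}). By (\ref{eqRegress}), $K_G$ is generated by all the $s_k$, $c_{ik}$ and $N_{ij}$, which proves the statement about $K_G$.

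In the list of model parameters, replace each $\lambda_{ki}$ with $k$ a regressor by $c_{ik}$, treating primary responses first. Then replace each $\omega_{ij}$ with $i,j$ responses and $\{i,j\}\notin\cE$ by $N_{ij}$, in increasing order of the number of secondary responses among $i$ and $j$, counted with multiplicity. Each replacement adds to a parameter a function of parameters that are retained or were treated earlier. The change of generators is therefore invertible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmNormal}]
Put $\phi=u_{o1}^2/s_1$, $d_o=1$, and $d_i=u_{i,m(i)}/u_{o,m(i)}$ for $i\ne o$. Define elements of $L_G$ by
\[
 \gamma_k=\frac{u_{ok}^2}{\phi\, s_k},\qquad
 U_{ik}=\frac{\gamma_ku_{ik}}{d_iu_{ok}},\qquad
 R_{ij}=-\frac{N_{ij}}{\phi\, d_id_j},\qquad
 \theta_v=\frac{d_{p(v)}}{d_v}\lambda_{p(v)v}.
\]
Then $\gamma_1=1$, and $U_{ik}=\gamma_k$ for $k\in F_i$. Dividing (\ref{eqN}) by $-\phi d_id_j$ gives (\ref{eqR}).

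Let $\zeta$ consist of $\phi$, the $u_{ok}$, the $d_i$ for $i\neq o$, and the $c_{ik}$ for $k\to i$. The displayed formulas can be solved for $s_k$, $u_{ik}$, $N_{ij}$ and $\lambda_{p(v)v}$. Thus $\zeta$ and the elements that correspond to the indeterminates of $L$ generate $L_G$. Their number equals the number of generators in Lemma~\ref{lmRegress}, so they are algebraically independent. The same formulas show that $K_G=K(\zeta)$. Finally, for primary $i$ and $k\in H_i$, we have $\lambda_{ki}=c_{ik}-d_iu_{ok}U_{ik}/(\gamma_ks_k)$.
\end{proof}

The next lemma is the randomized encoding of \citet{ishai2002}, stated for fields. \citet{dvir2011} used the same encoding to reduce questions about the entropy of branching programs to cubic maps over finite fields.

\begin{lemma}\label{lmCubic}
Given branching programs for $f(\xi)$, one can compute in polynomial time explicit integer polynomials $\tilde f(\xi,\xi')$ of degree at most three, such that $(\Q(\xi,\xi'),\Q(\tilde f))$ is a free extension of $(\Q(\xi),\Q(f))$.
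\end{lemma}
\begin{proof}
It suffices to treat one polynomial $f$ at a time, with separate new variables for each. Discard the vertices that lie on no path from start to end, and number the rest $0,\ldots,d$ in topological order. Let $\mathcal H$ be the set of $d\times d$ matrices with $-1$ on the subdiagonal and zeros below it. Define $M\in\mathcal H$ by letting $M_{ab}$, for $a\le b$, be the label of the edge from $a-1$ to $b$, or zero if there is none. Expansion along the last column shows inductively that $\det M=f$.

Let $\mathcal G_1$ be the group of upper triangular matrices with unit diagonal, and $\mathcal G_2$ the subgroup that agrees with the identity outside the last column. Let $C_c\in\mathcal H$ have $c$ in its upper right corner and zeros elsewhere on and above the diagonal, so that $\det C_c=c$. Over any field, each member of $\mathcal H$ has a unique factorization $A_1C_cA_2$ with $A_1\in\mathcal G_1$ and $A_2\in\mathcal G_2$. For existence, use the subdiagonal entries to clear the rest of columns $1,\ldots,d-1$ by row operations, and then clear rows $2,\ldots,d$ of the last column by column operations. For uniqueness, note that $c$ is the determinant, and suppose that $A_1C_cA_2=C_c$. The first $d-1$ columns force $A_1=I$, and the last column then forces $A_2=I$.

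Let $Y_1\in\mathcal G_1$ and $Y_2\in\mathcal G_2$ have new indeterminates $\xi'$ as their unconstrained entries, and let $\tilde f$ list the entries of $Y_1MY_2\in\mathcal H$. These have degree at most three. Writing $M=A_1C_fA_2$ over $\Q(\xi)$, we get $Y_1MY_2=(Y_1A_1)C_f(A_2Y_2)$. Let $\zeta$ list the unconstrained entries of $Y_1A_1$ and $A_2Y_2$. Existence and uniqueness of the factorization give $\Q(\tilde f)=\Q(f,\zeta)$. Also $\Q(\xi,\zeta)=\Q(\xi,\xi')$, and $\zeta$ has the same length as $\xi'$.
\end{proof}

We now enlarge normal designs in steps. A step adds responses, and adds to $\cE$ only pairs that contain a new response, so earlier quantities do not change. If $(L,K)$ is the pair before the step, we call the step \emph{free} if the new pair is a free extension of $(L,K)$. We say that it \emph{reveals} $h\in L$ if the new pair is a free extension of $(L,K(h))$. The new indeterminates $R_{ij}$ are adjoined to both fields and need no further attention. We write $x\approx y$ if $x-y$ belongs to the current field $K$; this relation is preserved by linear combinations over $K$. A \emph{register} is a variable of a primary response whose support lies in $\{1,2,3\}$. A new register $z$ is introduced by adding the response $[\,2\mid1:z\,]$.

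\begin{lemma}\label{lmSum}
Let $z_1,\ldots,z_t$, with $1\le t\le3$, be variables of primary responses, not necessarily distinct. Let $h_0,\ldots,h_3$ be distinct regressors outside $\{1,2\}$ and outside the supports of these responses. Any signed sum $\pm z_1\pm\cdots\pm z_t$ can be revealed by adding $O(1)$ primary responses. It then equals a signed sum of $O(1)$ terms, each a new observation or one of the $\gamma_k$.
\end{lemma}
\begin{proof}
Suppose first that all signs are positive. Add $i_*=[\,h_0\mid h_1:w_1,\ldots,h_t:w_t\,]$. For each $a\le t$, let $z_a$ be the entry in coordinate $k$ of a response $i$ with mark $l$, and add three responses
\[
 i_1=[\,k\mid l:y_1,\ h_0:y_2\,],\qquad
 i_2=[\,h_0\mid k:y_3,\ h_a:y_4\,],\qquad
 i_3=[\,h_a\mid h_0:y_5\,].
\]
Add to $\cE$ the following pairs, shown with their observations:
\[
\begin{array}{ll@{\qquad\quad}ll}
 \{i,i_1\}: & z_a+y_1, & \{i_1,o\}: & \gamma_k+y_1+y_2,\\
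 \{i_1,i_2\}: & y_2+y_3, & \{i_2,o\}: & \gamma_{h_0}+y_3+y_4,\\
 \{i_2,i_3\}: & y_4+y_5, & \{i_3,i_*\}: & y_5+w_a .
\end{array}
\]
By Lemma~\ref{lmFree}(iii), applied in turn to $y_1,\ldots,y_5,w_a$, adjoining these variables and observations gives a free extension. The sum of the left column minus that of the right column is $z_a-w_a-\gamma_k-\gamma_{h_0}$. Finally, include the pair $\{i_*,o\}$, whose observation is $\gamma_{h_0}+w_1+\cdots+w_t$. Together with the preceding identities, this proves both claims.

For a term $-z_a$, first introduce a register $z_a'$ and reveal $z_a'+z_a$, which is free by Lemma~\ref{lmFree}(iii). Then use $z_a'$ in place of $-z_a$.
\end{proof}

In particular, a free step can create a register $z'\approx\pm z_1\pm z_2$: introduce $z'$ and reveal the difference of the two sides. The next lemma uses the identity for multiplying masked values that is familiar from \citet{beaver1991}.

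\begin{lemma}\label{lmProd}
Let $x$ and $y$ be registers. A free step with $O(1)$ primary responses creates registers $a,b,c$ such that
\begin{equation}\label{eqProd}
 xy=(\rho+\rho'\rho'')-c-\rho'b-\rho''a ,
\end{equation}
where each of $\rho,\rho',\rho''$ is a signed sum of $O(1)$ new observations and elements $\gamma_k$ with $k\le7$. All new supports lie in $\{1,\ldots,7\}$.
\end{lemma}
\begin{proof}
Add $[\,2\mid1:a\,]$ and $[\,3\mid1:b,\ 2:c\,]$, and put their pair in $\cE$. Its observation is $\rho=ab+c$. Reveal $\rho'=a-x$ and $\rho''=b-y$ by Lemma~\ref{lmSum}, with $(h_0,\ldots,h_3)=(4,\ldots,7)$. The result is a free extension of $(L(a,b,c),K(\rho',\rho'',\rho))$, and hence of $(L,K)$ by Lemma~\ref{lmFree}. Expanding $xy=(a-\rho')(b-\rho'')$ gives (\ref{eqProd}).
\end{proof}

Call a pair in $\cE$, and its observation, \emph{basic} if both responses are primary, all their supports other than $S_o$ lie in $\{1,\ldots,7\}$, and either the two responses have different marks, or one is $o$ and the other has a variable. Inspection of the two preceding proofs shows that every pair added in Lemma~\ref{lmProd} is basic.

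\begin{lemma}\label{lmMult}
Let $z$ be a register, and let $\rho$ be a basic observation or one of $\gamma_1,\ldots,\gamma_7$. A free step with $O(1)$ responses creates a register $z'\approx\rho z$.
\end{lemma}
\begin{proof}
Let $\rho=R_{pj}$ be basic, where $p\neq o$ has mark $l$. We first multiply by $\rho/\gamma_l$. Let $k$ be the mark of $j$ if $j\ne o$, and an element of $H_p$ if $j=o$. In both cases $k\neq l$ and $k,l\le7$. Add secondary responses $v,v'$ with $p(v)=p(v')=p$, and primary responses $i,i'$, as follows:
\[
 v=[\,8\mid k:w\,],\quad v'=[\,9\mid\ ],\quad
 i=[\,l\mid8:a,\ 9:a'\,],\quad i'=[\,k\mid8:b,\ 9:b'\,].
\]
The marks of $v$ and $v'$ lie outside $S_p$, as a design requires. Put $\{p,i\}$ in $\cE$, so that $R_{pi}=\gamma_l$. Leave $\{p,i'\}$ outside $\cE$, so that $\kappa=R_{pi'}$ is an indeterminate in $K$. Write $\theta=\theta_v$ and $\theta'=\theta_{v'}$, and add five more pairs. By (\ref{eqR}), their observations are
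\[
\begin{array}{ll@{\qquad\quad}ll}
 \{v,i\}: & a+\theta\gamma_l, & \{v',i\}: & a'+\theta'\gamma_l,\\
 \{v,j\}: & w+\theta\rho+\delta, & & \\
 \{v,i'\}: & b+w+\theta\kappa, & \{v',i'\}: & b'+\theta'\kappa,
\end{array}
\]
where $\delta=\gamma_8$ if $j=o$ and $\delta=0$ otherwise. Lemma~\ref{lmFree}(iii), applied in turn to $\theta,\theta',w,b,b'$, shows that the new pair is a free extension of $(L(a,a'),K)$. Now reveal $a-z$ and $a'-z$. The combined step is free, and
\[
 \theta\approx\theta'\approx-z/\gamma_l,\qquad
 b'-b\approx w+(\theta-\theta')\kappa\approx w\approx(\rho/\gamma_l)\,z .
\]
It remains to create a register $z'\approx b'-b$. Each of these three uses of Lemma~\ref{lmSum} involves only registers and one of $i,i'$. At most six regressors are therefore excluded, and four remain for $h_0,\ldots,h_3$.

If $\rho\ne0$, we can also divide by $\rho/\gamma_l$. Introduce a register $y$, create $y'\approx(\rho/\gamma_l)y$ as above, and reveal $y'-z$. By Lemma~\ref{lmFree}(ii), the result is a free extension of $(L(y),K(\rho y/\gamma_l-z))$, and hence of $(L,K)$. It satisfies $y\approx(\gamma_l/\rho)z$.

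Next, for $2\le l\le7$, add $[\,l\mid\ ]$ and $[\,1\mid l:\tau\,]$ and put their pair in $\cE$. This is a free step with the basic observation $\tau$. Taking the second response as $p$ lets us multiply by $\tau$, because $\gamma_1=1$. Taking the first as $p$ lets us divide by $\tau/\gamma_l$. Together these multiply by $\gamma_l$. Multiplying by $\rho/\gamma_l$ and then by $\gamma_l$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmUniv}]
By Lemmas~\ref{lmCubic} and~\ref{lmFree}(ii), we may assume that the $f_j$ are explicit polynomials of degree at most three. Constant terms can be dropped. Start with $o$ and registers $\xi_1,\ldots,\xi_n$, and with $\cE$ empty. The pair of this design is a free extension of $(\Q(\xi),\Q)$.

For a quadratic monomial $xy$, apply Lemma~\ref{lmProd}. For a cubic monomial $xyz$, apply it to $xy$, multiply (\ref{eqProd}) by $z$, and apply it again to $cz$, $bz$ and $az$. Modulo $K$, each monomial is then a signed sum of $O(1)$ terms. Each term is a register times a product of $O(1)$ factors of the kind allowed in Lemma~\ref{lmMult}. Lemmas~\ref{lmMult} and~\ref{lmSum} therefore create a register equivalent to the monomial, using $O(1)$ responses. Integer coefficients are applied by repeated doubling and addition. Adding the results gives registers $z_j\approx f_j(\xi)$.

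All steps so far are free. Now reveal $z_1,\ldots,z_m$. By Lemma~\ref{lmFree}(ii), the final pair is a free extension of $(\Q(\xi),\Q(f(\xi)))$. Lemma~\ref{lmNormal} gives (ii), and it gives (iii) with $e_i$ the edge from regressor $1$ to the response that holds $\xi_i$. The number of responses is linear in $n$ plus the bit length of the cubic polynomials, and the construction takes polynomial time.

A directed path can visit only a regressor, a primary response and a secondary response, in that order, so the depth is at most two. Primary responses have at most three parents. The secondary responses of Lemma~\ref{lmMult} have their parents in $S_p\cup\{k,p\}$. We have $|S_p|\le3$ unless $p$ is a response $i_*$ of Lemma~\ref{lmSum}, in which case $|S_p|\le4$ and $k\in S_p$. The in-degree is therefore at most five.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmHard}]
The argument for (i) is an algebraic version of the classical test for isomorphism through the automorphisms of a disjoint union \citep{mathon1979}. Let $\Phi_1$ and $\Phi_2$ be polynomial maps into the same space, written in disjoint sets of variables, and let $Y_1,Y_2$ be the closures of their images. With one more variable $t$, set
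\[
 K=\Q\big(t^2,\ \Phi_1+\Phi_2,\ t(\Phi_1-\Phi_2)\big),
\]
where vectors stand for their coordinates. We claim that $t\in K$ if and only if $Y_1\ne Y_2$. Theorem~\ref{ThmEquiv} then gives the first statement.

Suppose that $Y_1\ne Y_2$. The ideal of $Y_a$ is the kernel of substitution of $\Phi_a$, so it is spanned by rational polynomials. After exchanging the maps if necessary, there is a rational polynomial $P$ with $P(\Phi_1)=0$ and $P(\Phi_2)\neq0$. The vectors $x=(\Phi_1+\Phi_2)/2$ and $y=(\Phi_1-\Phi_2)/(2t)$ have entries in $K$. Since $t^2\in K$, there are $\alpha,\beta\in K$ with $P(x\pm ty)=\alpha\pm\beta t$. Thus $\alpha+\beta t=0$ and $\alpha-\beta t\ne0$, which forces $\beta\neq0$ and $t=-\alpha/\beta\in K$.

Suppose instead that $Y_1=Y_2=Y$ and $t\in K$. Then $tQ=P$, where $P$ and $Q$ are polynomials in the generators of $K$ and $Q\ne0$. By density this identity holds on $Y\times Y\times\C$. The map $(y_1,y_2,t)\mapsto(y_2,y_1,-t)$ preserves that set and fixes every generator. Hence also $-tQ=P$, so $tQ=0$, a contradiction.

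For tensors, take $\Phi_a(A_1,A_2,A_3)=(A_1\otimes A_2\otimes A_3)T_a$. Then $Y_a$ is the closure of the orbit of $T_a$ under invertible triples. An orbit is constructible, so it contains a dense open subset of its closure. Two orbits with the same closure therefore meet, and so coincide.

For an undirected simple graph $\Gamma$ on $\{1,\ldots,n\}$, let $q_\Gamma(x)$ be the sum of $x_ix_j$ over its edges, and put
\[
 \Phi_\Gamma(x)=\Big(\sum_ix_i,\ \sum_ix_i^2,\ \ldots,\ \sum_ix_i^n,\ q_\Gamma(x)\Big).
\]
Isomorphic graphs give the same image. Conversely, the product $\prod_\pi\{y-q_\Gamma(\pi x)\}$ over all permutations is symmetric in $x$. It is thus a polynomial in the $n$ power sums and $y$, and that polynomial vanishes on the image of $\Phi_\Gamma$. If it also vanishes on the image of $\Phi_{\Gamma'}$, then $q_{\Gamma'}(x)=q_\Gamma(\pi x)$ for some $\pi$, and the graphs are isomorphic. This proves (i).

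For (ii), $\Q(x)$ is a Galois extension of the field generated by the power sums, with the symmetric group as its Galois group. The subgroup fixing $q_\Gamma$ is the automorphism group of $\Gamma$. Its order is therefore $[\Q(x):\Q(\Phi_\Gamma)]$, and Theorem~\ref{ThmEquiv} applies.

For (iii), we use the known expression of the permanent as a B\'ezout number, or mixed volume of boxes \citep{dyer1998}. Let $A$ be an $n\times n$ matrix of zeros and ones with positive permanent. Positivity can be tested in polynomial time, so computing this permanent is \#P-hard \citep{valiant1979b}. Take variables $x_j$, and variables $a_{ij}$ for $A_{ij}=1$, and consider the map that lists the $a_{ij}$ and the products $f_i=\prod_{j:A_{ij}=1}(x_j-a_{ij})$. When the $a_{ij}$ are distinct, the solutions of $f=0$ correspond bijectively to the perfect matchings of $A$. At each solution, the Jacobian with respect to $x$ has exactly one nonzero entry in each row and column. The map is therefore dominant and generically finite, and all nearby fibres have at least $\operatorname{per}A$ points. By the multihomogeneous B\'ezout theorem \citep{sommese2005}, $n$ equations with degree at most $A_{ij}$ in $x_j$ have at most $\operatorname{per}A$ isolated solutions. A generic fibre thus has exactly $\operatorname{per}A$ points, and this is the degree of the field extension. Theorem~\ref{ThmUniv} and Lemma~\ref{lmFree}(i) complete the proof.
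\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmUpper}]
We use two published results. First, under the generalized Riemann hypothesis, deciding whether explicit integer polynomials have a common complex zero is in AM \citep{koiran1996}. Second, define the degree of an affine algebraic set as the sum of the degrees of its irreducible components. Then degree is submultiplicative under intersection and does not increase on passing to the closure of a linear projection, and a proper algebraic subset of degree at most $\Delta$ lies in a hypersurface of degree at most $\Delta$ \citep{heintz1983}.

By the proof of Theorem~\ref{ThmEquiv} and Lemma~\ref{lmCubic}, it suffices to show that the condition $\xi_1\notin K=\Q(f_1,\ldots,f_m)$ is in AM, for polynomials of degree at most three in $n$ variables. Let
\[
 Z=\{(x,x',y)\in\C^{2n+1}: f(x')=f(x),\ y(x_1'-x_1)=1\},
\]
and let $W$ be its projection to the coordinates $x$. The degree of $Z$ is at most $\Delta=3^{m+1}$.

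If $\xi_1=P(f)/Q(f)$, then $W$ lies in the zero set of $Q(f)$. Its closure is proper, and so lies in a hypersurface of degree at most $\Delta$.

If $\xi_1\notin K$, some automorphism $\psi$ of the algebraic closure of $\Q(\xi)$ fixes $K$ and moves $\xi_1$. Indeed, send $\xi_1$ to another root of its minimal polynomial if it is algebraic over $K$, and to $\xi_1+1$ otherwise, and extend. Embedding this closure in $\C$ and taking $x'=\psi(\xi)$ shows that $W$ contains a point with algebraically independent coordinates. The closure of $W$ is defined over $\Q$, so $W$ is dense.

In this case choose a component of $Z$ with dense projection, and a smooth point of it at which the projection has surjective differential. Cut the component by an affine subspace through that point, complementary to the kernel of the differential. This gives an irreducible $Z_1\subseteq Z$ of dimension $n$ and degree at most $\Delta$, whose projection is dense. For each of the $n+1$ coordinates $w$ of $(x',y)$, the projection of $Z_1$ to $(x,w)$ satisfies a nonzero equation of degree at most $\Delta$, which must involve $w$. Let $\Psi(x)$ be the product of the leading coefficients of these equations in the respective $w$. Over $\{\Psi\ne0\}$ the projection of $Z_1$ is finite and dominant, hence surjective. The complement of $W$ thus lies in a hypersurface of degree at most $(n+1)\Delta$.

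Choose the coordinates of $x$ independently and uniformly from $\{1,\ldots,T\}$, where $T$ is the least power of two exceeding $100(n+1)\Delta$. By the Schwartz--Zippel lemma, with probability at least $0.99$ we have $x\in W$ exactly when $\xi_1\notin K$. Deciding whether $x\in W$ is a solvability problem of polynomial size, so Koiran's protocol gives an AM protocol. Since AM is closed under disjunctions of polynomially many instances, the statement for \textsc{graph-id} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmSize}]
In the notation of Lemma~\ref{lmRegress}, define
\[
 \kappa_j=\frac{u_{b_j1}}{u_{b_j2}},\quad
 x_i=\frac{u_{a_i1}}{s_1u_{a_i3}},\quad
 y_i=\frac{u_{a_i2}}{s_2u_{a_i3}},\quad
 w_j=\frac{u_{b_j3}}{s_3u_{b_j2}},\quad
 \xi_i=(\kappa_{i+1}-\kappa_i)x_i ,
\]
so that $w_1=w_{n+1}=0$. For $j\in\{i,i+1\}$, equation (\ref{eqN}) gives
\[
 t_{ij}:=-\frac{N_{a_ib_j}}{u_{a_i3}u_{b_j2}}=\kappa_jx_i+y_i+w_j .
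\]
It follows that
\begin{equation}\label{eqPath}
 t_{i,i+1}-t_{ii}=\xi_i+w_{i+1}-w_i,\qquad
 \sum_{i=1}^n(t_{i,i+1}-t_{ii})=\sum_{i=1}^n\xi_i .
\end{equation}
The pairs within each triple give
\[
 \alpha_i:=\frac{u_{a_i'1}}{u_{a_i1}}=\frac{N_{a_i'a_i''}}{N_{a_ia_i''}},\qquad
 \beta_i:=\frac{u_{a_i''1}}{u_{a_i1}}=\frac{N_{a_i'a_i''}}{N_{a_ia_i'}} .
\]
Let $\zeta$ consist of the known generators, the $\alpha_i$ and $\beta_i$, and all $t_{ij}$ except $t_{n,n+1}$. These belong to $K_{G_n}$. From $\xi$ and $\zeta$ one recovers the $x_i$, and then $y_1,w_2,y_2,\ldots,w_n,y_n$ in turn. So $\xi$ and $\zeta$ generate $L_{G_n}$. The $5n-1$ hidden generators have been replaced by $5n-1$ new ones, and therefore $\xi$ and $\zeta$ are algebraically independent.

The three residual covariances within triple $i$ are nonzero $\Q(\zeta)$-multiples of $\xi_i^2$. By (\ref{eqRegress}) and (\ref{eqPath}), each entry of $\Sigma$ is thus an affine function over $\Q(\zeta)$ of
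\begin{equation}\label{eqSigns}
 \xi_1^2,\ \ldots,\ \xi_n^2,\ \ \xi_1+\cdots+\xi_n ,
\end{equation}
and these elements generate $K_{G_n}$ over $\Q(\zeta)$. The formulas above compute $\Sigma$ from $(\xi,\zeta)$ in $O(n^2)$ operations. The Galois group of $L_{G_n}$ over $\Q(\zeta,\xi_1^2,\ldots,\xi_n^2)$ consists of the sign changes, and only the identity fixes $\sum_i\xi_i$. Hence $K_{G_n}=L_{G_n}$.

By Lemma~\ref{lmRegress}, $\lambda_e$ is a nonconstant affine function over $\Q(\zeta)$ of some $\xi_i$, some $w_j$ with $2\le j\le n$, or some $y_i$. Modulo $\Q(\zeta)$,
\[
 w_j\equiv-\sum_{h<j}\xi_h,\qquad
 y_i\equiv\sum_{h<i}\xi_h-\frac{\kappa_i}{\kappa_{i+1}-\kappa_i}\,\xi_i .
\]
In every case $\lambda_e=\mu_0+\sum_i\mu_i\xi_i$ with coefficients in $\Q(\zeta)$, and $\mu_1,\ldots,\mu_n$ are not all equal. Fix two indices with different coefficients, and let $\mathcal J$ be the family of the $2^{n-2}$ subsets of $\{1,\ldots,n\}$ that contain both. Write $\xi_J=\sum_{i\in J}\xi_i$.

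To prove (i), regard $q=Q(\Sigma)$ as a nonzero polynomial in $\xi$ over $\R(\zeta)$. Its degree is at most $2\deg Q$. Let $J\in\mathcal J$. On the hyperplane $\xi_J=0$, changing the signs of the coordinates in $J$ preserves (\ref{eqSigns}), and hence $P(\Sigma)$ and $Q(\Sigma)$. By (\ref{eqEstimand}), the product $q\sum_{i\in J}\mu_i\xi_i$ vanishes on that hyperplane. The second factor does not vanish identically there, by the choice of $\mathcal J$. Hence $\xi_J$ divides $q$. These linear forms are pairwise non-proportional, so $\deg q\ge2^{n-2}$.

To prove (ii), carry a numerator and a denominator through the given circuit. This yields integer polynomials $P,Q$ satisfying (\ref{eqEstimand}), computed without division in $O(S)$ operations. Substitute the circuit for $\Sigma$ into $Q$, and again separate numerator and denominator. The numerator is a nonzero polynomial $\Psi\in\Z[\xi,\zeta]$, equal to $q$ times a polynomial, with a division-free circuit of size $S'=O(S+n^2)$. In particular, $\deg\Psi\le2^{S'}$. For each $J\in\mathcal J$, $\Psi$ vanishes on $\xi_J=0$. Since $\xi_J$ is monic in each of its variables, it divides $\Psi$ in $\Z[\xi,\zeta]$.

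Assign to the $O(n^2)$ variables independent uniform values in $\{1,\ldots,T\}$, where $T=2^{S'+2n}$. The value of $\Psi$ is zero with probability at most $2^{-2n}$. Let $\ell\le k$ be prime. Distinct nonzero vectors of zeros and ones are pairwise linearly independent modulo $\ell$. If $\xi$ were uniform modulo $\ell$, the residues of the $\xi_J$ would therefore be uniform and pairwise independent. By Chebyshev's inequality, none of them would be zero with probability at most $\ell/2^{n-2}$. The actual law of $\xi$ modulo $\ell$ is within $n\ell/T$ of uniform in total variation. The probability that $\Psi$ is zero, or is not divisible by some prime $\ell\le k$, is thus at most
\[
 2^{-2n}+k^2\,2^{2-n}+nk^2/T\;<\;1 .
\]
Fix an assignment for which neither happens. Each assigned integer is computed from $1$ in $O(S'+n)$ operations. Squaring the value of $\Psi$ a further $n$ times gives a nonzero multiple of $k!$, because every prime has exponent less than $k\le2^n$ in $k!$. This proves (ii). Taking $n=\lceil2\log_2k\rceil+4$ shows that a polynomial bound on $S$ contradicts (A-1).

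It remains to show that (A-2) implies (A-1). If (A-1) fails, there is an integer $c$ such that, for all large $t$, a nonzero multiple $M$ of $(2^t)!$ is computed in at most $t^{c-1}$ operations. Then $\log_2|M|\le2^{t^{c-1}}$, which bounds the number of prime divisors of $M$. Every $t$-bit prime $q_1$ divides $M$. By the prime number theorem, a random $t^c$-bit prime $q_2$ divides $M$ with probability tending to zero. Carrying out the computation of $M$ modulo $q_1q_2$, and taking the greatest common divisor with $q_1q_2$, therefore returns $q_1$ with probability tending to one. This contradicts (A-2).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Babai(2016)]{babai2016}
L.~Babai. Graph isomorphism in quasipolynomial time. In \emph{STOC}, 2016.

\bibitem[Beaver(1991)]{beaver1991}
D.~Beaver. Efficient multiparty protocols using circuit randomization. In \emph{CRYPTO}, 1991.

\bibitem[Bollen(1989)]{bollen1989}
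K.~A. Bollen. \emph{Structural Equations with Latent Variables}. Wiley, 1989.

\bibitem[Boppana et~al.(1987)]{boppana1987}
R.~B. Boppana, J.~H{\aa}stad, and S.~Zachos. Does co-NP have short interactive proofs? \emph{Information Processing Letters}, 25, 1987.

\bibitem[Brito and Pearl(2002)]{brito2002}
C.~Brito and J.~Pearl. Generalized instrumental variables. In \emph{UAI}, 2002.

\bibitem[D\"orfler et~al.(2024)]{dorfler2024}
J.~D\"orfler, B.~van der Zander, M.~Bl\"aser, and M.~Li\'skiewicz. On the complexity of identification in linear structural causal models. In \emph{NeurIPS}, 2024.

\bibitem[Drton(2018)]{drton2018}
M.~Drton. Algebraic problems in structural equation modeling. \emph{Advanced Studies in Pure Mathematics}, 77, 2018.

\bibitem[Dvir et~al.(2011)]{dvir2011}
Z.~Dvir, D.~Gutfreund, G.~N. Rothblum, and S.~Vadhan. On approximating the entropy of polynomial mappings. In \emph{Innovations in Computer Science}, 2011.

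\bibitem[Dyer et~al.(1998)]{dyer1998}
M.~Dyer, P.~Gritzmann, and A.~Hufnagel. On the complexity of computing mixed volumes. \emph{SIAM Journal on Computing}, 27, 1998.

\bibitem[Foygel et~al.(2012)]{foygel2012}
R.~Foygel, J.~Draisma, and M.~Drton. Half-trek criterion for generic identifiability of linear structural equation models. \emph{Annals of Statistics}, 40, 2012.

\bibitem[Garc\'ia-Puente et~al.(2010)]{garcia2010}
L.~D. Garc\'ia-Puente, S.~Spielvogel, and S.~Sullivant. Identifying causal effects with computer algebra. In \emph{UAI}, 2010.

\bibitem[Grochow and Qiao(2023)]{grochow2023}
J.~A. Grochow and Y.~Qiao. On the complexity of isomorphism problems for tensors, groups, and polynomials I: Tensor isomorphism-completeness. \emph{SIAM Journal on Computing}, 52, 2023.

\bibitem[Gupta and Bl\"aser(2024)]{gupta2024}
A.~Gupta and M.~Bl\"aser. Identification for tree-shaped structural causal models in polynomial time. In \emph{AAAI}, 2024.

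\bibitem[Heintz(1983)]{heintz1983}
J.~Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoretical Computer Science}, 24, 1983.

\bibitem[Hollering et~al.(2026)]{hollering2026}
B.~Hollering, P.~Misra, and N.~Sturma. Efficient symbolic computations for identifying causal effects. arXiv:2604.20516, 2026.

\bibitem[Ishai and Kushilevitz(2002)]{ishai2002}
Y.~Ishai and E.~Kushilevitz. Perfect constant-round secure computation via perfect randomizing polynomials. In \emph{ICALP}, 2002.

\bibitem[Koiran(1996)]{koiran1996}
P.~Koiran. Hilbert's Nullstellensatz is in the polynomial hierarchy. \emph{Journal of Complexity}, 12, 1996. The AM bound is in the version issued as DIMACS Technical Report 96-27.

\bibitem[Koiran(1997)]{koiran1997}
P.~Koiran. Randomized and deterministic algorithms for the dimension of algebraic varieties. In \emph{FOCS}, 1997.

\bibitem[Kumor et~al.(2019)]{kumor2019}
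D.~Kumor, B.~Chen, and E.~Bareinboim. Efficient identification in linear structural causal models with instrumental cutsets. In \emph{NeurIPS}, 2019.

\bibitem[Kumor et~al.(2020)]{kumor2020}
D.~Kumor, C.~Cinelli, and E.~Bareinboim. Efficient identification in linear structural causal models with auxiliary cutsets. In \emph{ICML}, 2020.

\bibitem[Lipton(1994)]{lipton1994}
R.~J. Lipton. Straight-line complexity and integer factorization. In \emph{Algorithmic Number Theory (ANTS-I)}, 1994.

\bibitem[Mathon(1979)]{mathon1979}
R.~Mathon. A note on the graph isomorphism counting problem. \emph{Information Processing Letters}, 8, 1979.

\bibitem[Mn\"ev(1988)]{mnev1988}
N.~E. Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In \emph{Topology and Geometry: Rohlin Seminar}. Springer, 1988.

\bibitem[M\"uller-Quade and Steinwandt(1999)]{muller1999}
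J.~M\"uller-Quade and R.~Steinwandt. Basic algorithms for rational function fields. \emph{Journal of Symbolic Computation}, 27, 1999.

\bibitem[Pearl(2009)]{pearl2009}
J.~Pearl. \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press, second edition, 2009.

\bibitem[Shamir(1995)]{shamir1995}
A.~Shamir. RSA for paranoids. \emph{CryptoBytes}, 1, 1995.

\bibitem[Shojaie and Michailidis(2010)]{shojaie2010}
A.~Shojaie and G.~Michailidis. Penalized likelihood methods for estimation of sparse high-dimensional directed acyclic graphs. \emph{Biometrika}, 97, 2010.

\bibitem[Shub and Smale(1995)]{shub1995}
M.~Shub and S.~Smale. On the intractability of Hilbert's Nullstellensatz and an algebraic version of ``NP $\neq$ P?''. \emph{Duke Mathematical Journal}, 81, 1995.

\bibitem[Singer and Cucuringu(2010)]{singer2010}
A.~Singer and M.~Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. \emph{SIAM Journal on Matrix Analysis and Applications}, 31, 2010.

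\bibitem[Sommese and Wampler(2005)]{sommese2005}
A.~J. Sommese and C.~W. Wampler. \emph{The Numerical Solution of Systems of Polynomials Arising in Engineering and Science}. World Scientific, 2005.

\bibitem[Valiant(1979a)]{valiant1979a}
L.~G. Valiant. Completeness classes in algebra. In \emph{STOC}, 1979a.

\bibitem[Valiant(1979b)]{valiant1979b}
L.~G. Valiant. The complexity of computing the permanent. \emph{Theoretical Computer Science}, 8, 1979b.

\bibitem[van der Zander(2027)]{zander2027}
B.~van der Zander. Generic identification in tree-shaped structural causal models: A complete graphical criterion. arXiv:2612.49087, 2027.

\bibitem[Wright(1921)]{wright1921}
S.~Wright. Correlation and causation. \emph{Journal of Agricultural Research}, 20, 1921.

\end{thebibliography}

\end{document}
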